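# A Short Proof of the Realization Theorem for Neural Networks

Claude

*Autonomous unpublished manuscript*

The realization theorem of Helmke and Williamson for functions of the form $c\sigma(xI+A)b$ is given a short, self-contained proof. Their independence hypothesis on $\sigma$ is shown to make every polynomial in a matrix $T$ a linear combination of the matrices $\sigma(xI+T)$. The similarity between two minimal realizations is then written down directly. No transfer functions, partial fractions or residue formulae are used, and no theorem of systems theory is assumed. One clause of the original statement is corrected and one convention is made explicit. Both changes are shown by examples to be necessary.

## 1 Introduction

A scalar neural network with one hidden layer, unit input weights and activation function $\sigma$ computes a function

$$\phi(x)=\sum_{i=1}^n c_i\,\sigma(x-a_i). \tag{1.1}$$

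For analytic $\sigma$, Helmke and Williamson [6, 7] treated (1.1) as the diagonal case of the matrix representation

$$\phi(x)=c\,\sigma(xI+A)\,b. \tag{1.2}$$

With $\sigma(x)=x^{-1}$ this is a state-space realization of a rational function. With $\sigma(x)=x^d$ it generalizes the decomposition of a polynomial into powers of linear polynomials. With $\sigma(x)=(1+e^{-x})^{-1}$ it covers sigmoidal networks, together with the derivative terms that arise when thresholds merge.

The main result of [7], its theorem 5.1, extends Kalman's theory from $x^{-1}$ to every $\sigma$ whose shifts and their derivatives are sufficiently independent. The representations (1.2) of least size are the controllable and observable ones, and they are unique up to a change of basis.

The proof in [7] is a reduction to the rational case. The difference of two transfer functions $c(\xi I-A)^{-1}b$ is expanded in partial fractions, and a computation of residues at multiple poles shows that it vanishes. Kalman's decomposition and realization theorems are then quoted.

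### 1.1 What is done in this paper

We use the independence hypothesis in its dual form: $r$ functions are linearly independent exactly when the vectors of their values span $\mathbb C^r$. It follows that a combination of shifts of $\sigma$ interpolates any polynomial $p$ at the eigenvalues of two given realizations of $\phi$. Hence

$$c\,p(A)\,b=\sum_l w_l\,\phi(x_l)=c'p(A')\,b',$$

and for controllable and observable realizations the required similarity is $p(A)b\mapsto p(A')b'$. Sections 3 to 5 contain the entire proof, including the linear algebra that [7] quotes. Its one analytic tool is Cauchy's theorem.

Two points in the statement of [7] need attention.

- Its part 1 asserts a triangular form with two diagonal blocks. This is false in general. We prove the form with three blocks and determine exactly when two suffice.
- Minimality must be taken among realizations whose eigenvalues lie in the set $\Omega$ on which independence is assumed. The proof in [7] also chooses its minimal realization there.

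Section 6 gives a counterexample for each point. The hypotheses are those of [7], and both real and complex realizations are covered.

## 2 Realizations Relative to a Set

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $\phi\colon\mathbb I\to\mathbb R$ be a function on a real interval. Call a subset of $\mathbb C$ *self-conjugate* if complex conjugation maps it to itself. Throughout, $\sigma$ is holomorphic on a self-conjugate open set $\Delta$ and satisfies $\sigma(\bar z)=\overline{\sigma(z)}$. This includes every real meromorphic function, with its poles removed. We fix a self-conjugate set $\Omega\subset\Delta$.

For a square matrix $T$ and a function $f$ holomorphic near its spectrum, put

$$f(T):=\frac1{2\pi i}\int_\Gamma f(z)\,(zI-T)^{-1}\,\mathrm dz, \tag{2.1}$$

where $\Gamma$ consists of small positively oriented circles about the eigenvalues. For a polynomial $f$ this has its usual meaning, as one sees by expanding $(zI-T)^{-1}$ in powers of $1/z$ on a large circle. Writing $\sigma_x(z):=\sigma(x+z)$, we have $\sigma(xI+T)=\sigma_x(T)$.

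The following rules are read off from (2.1).

- $f(STS^{-1})=Sf(T)S^{-1}$.
- If $T$ is block triangular or block diagonal with diagonal blocks $T_i$, then $f(T)$ has the same shape, with diagonal blocks $f(T_i)$.
- $\sigma(xI+\bar T)=\overline{\sigma(xI+T)}$ for real $x$.

**Definition 2.1** *A triple $(A,b,c)\in\mathbb K^{m\times m}\times\mathbb K^m\times\mathbb K^{1\times m}$ is a* $\sigma$-realization *of $\phi$, of* dimension *$m$, if $\mathbb I+\operatorname{spec}A\subset\Delta$ and (1.2) holds on $\mathbb I$. It lies* in $\Omega$ *if $\operatorname{spec}A\subset\Omega$. A realization in $\Omega$ is* minimal *if no realization of $\phi$ in $\Omega$ has smaller dimension. Its dimension is then denoted $\delta_\sigma(\phi)$.*

As in theorem 5.1 of [7], there is no additive constant. The zero function has a realization of dimension $0$.

**Definition 2.2** *A triple $(A,b,c)$ is* controllable *if each vector of $\mathbb K^m$ equals $p(A)b$ for some $p\in\mathbb K[z]$. It is* observable *if the only $v\in\mathbb K^m$ with $cA^kv=0$ for all $k\ge0$ is $v=0$. It is* reduced *if it has both properties.*

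By the Cayley–Hamilton theorem these are the usual conditions that $b,Ab,\dots,A^{m-1}b$ and $c,cA,\dots,cA^{m-1}$ have rank $m$.

**Definition 2.3** ([7]) *The function $\sigma$ is* l.i. generating of order $r$ on $\Omega$ *if the functions*

$$x\mapsto\sigma^{(j)}(x+z_i),\qquad 1\le i\le s,\quad 0\le j<\kappa_i, \tag{2.2}$$

*are linearly independent on $\mathbb I$ whenever $z_1,\dots,z_s$ are distinct points forming a self-conjugate subset of $\Omega$, with $\mathbb I+z_i\subset\Delta$, and the $\kappa_i$ are positive integers with sum at most $r$.*

**Remark** Requiring the sum to equal $r$ gives the same notion, since one may enlarge $\kappa_1$. The functions (2.2) are complex valued, and independence is meant over $\mathbb C$. This is how the condition is used in [7], where it is applied to complex partial fraction coefficients.

## 3 Existence of Reduced Realizations

We begin by discarding the part of a realization that does not contribute to $\phi$. The construction is Kalman's [8] and needs no independence hypothesis. Given $(A,b,c)$, let

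$$R:=\{p(A)b:\ p\in\mathbb K[z]\},\qquad N:=\{v\in R:\ cA^kv=0\text{ for all }k\ge0\}.$$

**Lemma 3.1** *For each $\sigma$-realization $(A,b,c)$ of $\phi$ in $\Omega$ there is an invertible $S$ with*

$$SAS^{-1}=\begin{bmatrix}*&*&*\\0&A_1&A_2\\0&0&A_3\end{bmatrix},\qquad Sb=\begin{bmatrix}*\\b_1\\0\end{bmatrix},\qquad cS^{-1}=[\,0,\ c_1,\ c_2\,], \tag{3.1}$$

*where $(A_1,b_1,c_1)$ is a reduced $\sigma$-realization of $\phi$ in $\Omega$. Blocks may be empty, and the first diagonal block has size $\dim N$.*

**Proof** The subspaces $N\subset R$ are $A$-invariant, $b\in R$, and $cN=0$. Extending a basis of $N$ to one of $R$, and then to one of $\mathbb K^m$, gives (3.1). The triple $(A_1,b_1,c_1)$ is the one induced on $R/N$. It is controllable by the definition of $R$ and observable by that of $N$. Finally $\operatorname{spec}A_1\subset\operatorname{spec}A$, and the block triangular shape gives $c\sigma(xI+A)b=c_1\sigma(xI+A_1)b_1$. ∎

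## 4 Uniqueness

The hypothesis on $\sigma$ enters only through the next lemma.

**Lemma 4.1 (Interpolation)** *Let $\sigma$ be l.i. generating of order $r$ on $\Omega$. Let $T$ be a matrix of size $m\le r$ whose spectrum is a self-conjugate subset of $\Omega$, with $\mathbb I+\operatorname{spec}T\subset\Delta$. For every polynomial $p$ there are finitely many $x_l\in\mathbb I$ and $w_l\in\mathbb C$ with*

$$\boxed{\,p(T)=\sum_l w_l\,\sigma(x_lI+T).\,} \tag{4.1}$$

**Proof** Write $\chi(z):=\det(zI-T)=\prod_i(z-z_i)^{\kappa_i}$ with distinct $z_i$, and set

$$J(f):=\bigl(f^{(j)}(z_i)\bigr)_{i,\ 0\le j<\kappa_i}\in\mathbb C^m.$$

The independence of the functions (2.2) says that no nonzero linear form vanishes on all the vectors $J(\sigma_x)$, $x\in\mathbb I$. These vectors therefore span $\mathbb C^m$, so $J(p)=J(f)$ for some $f=\sum_l w_l\sigma_{x_l}$. Then $(f-p)/\chi$ is holomorphic near $\operatorname{spec}T$. By Cramer's rule so is $(f(z)-p(z))(zI-T)^{-1}$, and Cauchy's theorem gives $f(T)=p(T)$. ∎

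**Theorem 4.2 (Uniqueness)** *Let $\sigma$ be l.i. generating of order $2n$ on $\Omega$. Let $(A,b,c)$ and $(A',b',c')$ be reduced $\sigma$-realizations of $\phi$ in $\Omega$, each of dimension at most $n$. Then their dimensions agree, and exactly one invertible $S$ over $\mathbb K$ satisfies*

$$(A',b',c')=(SAS^{-1},Sb,cS^{-1}). \tag{4.2}$$

**Proof** Suppose first that $T=\operatorname{diag}(A,A')$ has self-conjugate spectrum. The two diagonal blocks of (4.1) give, for every $p\in\mathbb K[z]$,

$$c\,p(A)\,b=\sum_l w_l\,\phi(x_l)=c'p(A')\,b'. \tag{4.3}$$

Applied to $z^kp(z)$, this gives $cA^kp(A)b=c'A'^kp(A')b'$ for all $k\ge0$. By observability, $p(A)b=0$ if and only if $p(A')b'=0$. By controllability, the rule

$$S\,p(A)b:=p(A')b' \tag{4.4}$$

therefore defines a linear bijection between the two state spaces. It satisfies $Sb=b'$ and $SA=A'S$ by construction, and $c'S=c$ by (4.3). Conversely (4.2) forces (4.4), so $S$ is unique.

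It remains to see that the supposition always holds. For $\mathbb K=\mathbb R$ this is clear. For $\mathbb K=\mathbb C$, the triple $(\bar A,\bar b,\bar c)$ is another reduced realization of the real function $\phi$ in $\Omega$, and $\operatorname{diag}(A,\bar A)$ has self-conjugate spectrum. By the case just proved, $A$ is similar to $\bar A$. Thus $\operatorname{spec}A$ is self-conjugate, and the same argument applies to $A'$. ∎

## 5 Main Result

We can now prove theorem 5.1 of [7], amended as described in section 1.1.

**Theorem 5.1 (Realization)** *Let $\sigma$ be l.i. generating of order at least $2n$ on $\Omega$, and let $(A,b,c)$ be a $\sigma$-realization of $\phi$ in $\Omega$ of dimension at most $n$.*

1. *The function $\phi$ has a minimal realization $(A_1,b_1,c_1)$, of dimension $\delta_\sigma(\phi)\le\dim(A,b,c)$, for which (3.1) holds with some invertible $S$. The shorter form*

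$$SAS^{-1}=\begin{bmatrix}A_1&A_2\\0&A_3\end{bmatrix},\qquad Sb=\begin{bmatrix}b_1\\0\end{bmatrix},\qquad cS^{-1}=[\,c_1,\ c_2\,], \tag{5.1}$$

   *with $(A_1,b_1,c_1)$ minimal, is attainable if and only if $N=0$. In particular it is attainable when $(A,b,c)$ is observable.*

2. *Any two minimal realizations of $\phi$ in $\Omega$ are related as in (4.2) by exactly one invertible $S$.*

3. *A realization of $\phi$ in $\Omega$ of dimension at most $n$ is minimal if and only if it is controllable and observable.*

**Proof** Since $\phi$ has a realization in $\Omega$, it has a minimal one, and $\delta_\sigma(\phi)\le\dim(A,b,c)\le n$. Every minimal realization is reduced, since otherwise lemma 3.1 would produce a smaller one. So theorem 4.2 gives part 2. It also shows that a reduced realization in $\Omega$ of dimension at most $n$ has the same dimension as a minimal one, which completes part 3.

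In particular the triple $(A_1,b_1,c_1)$ of lemma 3.1 is minimal, and (3.1) becomes (5.1) when $N=0$. Conversely, suppose (5.1) holds with $(A_1,b_1,c_1)$ minimal. For $v\in N\subset R$ we then have $Sv=(v_1,0)$, and $c_1A_1^kv_1=cA^kv=0$ for all $k$. Observability gives $v_1=0$, so $N=0$. ∎

**Remark** Merging the first two blocks of (3.1) always gives the shape (5.1). The upper corner is then a controllable realization of $\phi$, which need not be minimal.

**Remark** Definition 2.3 of [7] minimizes the dimension without reference to $\Omega$. A realization in $\Omega$ that is minimal in that sense is also minimal in ours. So part 2 and the "only if" half of part 3 hold under either convention. The whole theorem holds under either convention when the two minima agree, for example when $\Omega=\mathbb C$. Example 6.2 shows that they can differ.

## 6 Counterexamples

The examples below are not needed for the proof. They show that the amendments cannot be avoided. In each of them

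$$A=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad b=\begin{bmatrix}1\\1\end{bmatrix}.$$

**Example 6.1 (Two blocks do not suffice)** Take any $\sigma$ that is l.i. generating of order $4$ on a set containing $0$ and $1$, such as the one in the next example. With $c=(1,0)$, the triple $(A,b,c)$ realizes $\phi=\sigma$, whose minimal dimension is $1$ under either convention. If (5.1) held with $A_1$ of size $1$, then $b$ would be an eigenvector of $A$, which it is not.

**Example 6.2 (Minimality must refer to $\Omega$)** Let $\mathbb I=\Omega=[0,1]$ and

$$\sigma(z)=\frac{z}{2+\cos2\pi z}.$$

We claim that $\sigma$ is l.i. generating of every order on $\Omega$. In the upper half plane, the poles of $1/(2+\cos2\pi z)$ form one progression $\omega+\mathbb Z$. They are simple and have a common residue. Suppose

$$\sum_{t,j}\alpha_{tj}\,\sigma^{(j)}(x+t)=0$$

is a nontrivial finite relation on $\mathbb I$, with shifts $t\in[0,1]$. It extends meromorphically to $\mathbb C$. Let $j$ be the largest order of derivative that occurs with a nonzero coefficient, and consider the poles of order $j+1$.

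For $0<t<1$, only the shift $t$ contributes a pole at $x=\omega-t$, so $\alpha_{tj}=0$. At $x=\omega+k$ we obtain

$$(\omega+k)\,\alpha_{0j}+(\omega+k+1)\,\alpha_{1j}=0\qquad(k\in\mathbb Z),$$

so $\alpha_{0j}=\alpha_{1j}=0$. This contradicts the choice of $j$ and proves the claim.

With $c=(-1,2)$, the triple $(A,b,c)$ is a reduced realization in $\Omega$ of

$$\phi(x)=2\sigma(x+1)-\sigma(x)=\sigma(x+2). \tag{6.1}$$

Yet $\phi$ has the one-dimensional realization $(2,1,1)$, which lies outside $\Omega$. So part 3 would be false if such competitors were admitted.

**Remark** The bound on the dimension in part 3, which [7] expresses by taking $A\in\mathbb K^{n\times n}$, is also needed. The function $\sigma(x)=x$ is l.i. generating of order $2$ on $\mathbb C$ and satisfies (6.1). The theorem applies to this $\phi$ with $n=1$, and the reduced realization of dimension $2$ above is not minimal.

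## 7 Conclusions and Related Work

The realization theorem follows from the identity (4.1) and elementary linear algebra. Lemma 4.1 replaces the partial fraction and residue computation behind theorems 4.4 and 4.7 of [7], to which it is dual. Since it yields (4.3) at once, there is no need to pass to rational functions and back. The last paragraph of the proof of theorem 4.2 also supplies a step that [7] leaves out: for complex realizations, one must check that the points at which independence is invoked form a self-conjugate set.

The theorem and its hypothesis are due to Helmke and Williamson [6, 7], and theirs is the only earlier proof we know. The ingredients used here have their own history. That $f(T)$ depends only on finitely many derivatives of $f$ at the eigenvalues is classical [5, chapter V]. The quotient $R/N$ and the map (4.4) come from Kalman's treatment of linear systems [8], [9, chapter 10]. Obtaining moments from samples by reproducing polynomials with shifts of a kernel is a device of Dragotti, Vetterli and Blu [4], and Batenkov, Sarig and Yomdin [2] use a related duality. The contribution of this paper is the direct route to the realization theorem through (4.1), together with the corrections to its statement.

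Linear independence is also the basis of the uniqueness results of Sussmann [10] and of Albertini, Sontag and Maillot [1] for networks with input weights. Bioli, Gonnella, Marcati and Pichi [3] have recently proved an independence result for $\tanh$ that includes derivatives. These papers do not treat the matrix representation (1.2).
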